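\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\AI}{\mathrm{AI}}
\newcommand{\HO}{\mathrm{HO}}
\newcommand{\Rel}{\mathcal R}
\newcommand{\Via}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{When AI Crowds Out the Archive Whoever Contributes:\\
An Exact Workload Condition under Bounded Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative AI takes questions away from public platforms and gives potential answerers better things to do. In a dynamic matching model, \citet{sun} shows that a lower archive steady state exists, provided that AI reduces equilibrium knowledge creation and that creation is continuous in the archive stock. We replace both premises with conditions on primitives. The maintenance workload of an archive is the number of answers, routine ones included, needed each period to offset depreciation. Suppose that user primitives are smooth, participation satisfies single crossing, and the elasticities of posting and of pool quality have bounds whose product is at most one. Then AI weakly lowers the largest steady state for every such contributor population if and only if it lowers the workload at no stock. Multiple equilibria are allowed, and the constant one cannot be raised. If AI lowers the workload anywhere, there are contributors with whom it sustains an archive that would otherwise vanish. Further restrictions on feedback, the question mix, and the speed of archive effects give a unique active equilibrium and convergence of archive paths.
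\end{abstract}

\section{Introduction}

A chatbot that answers a question in private removes a possible entry from the public record. It also removes a claim on the time of the people who write that record. Suppose a forum receives a thousand questions a week, two hundred of them novel, and its volunteers answer a hundred at random. Twenty answers add something reusable. If a chatbot absorbs three quarters of the novel questions and half of the routine ones, this number falls to about eleven. If the fractions are exchanged, it rises to about thirty-three. Traffic drops sharply in both cases, so traffic does not reveal what happens to the archive. Nor does this arithmetic settle the matter, because askers and volunteers respond to each other.

We study these responses in the model of \citet{sun}, where users choose whether to post, contributors choose whether to participate and answer, and answers to novel questions replenish a depreciating archive. Sun's central result, Proposition~2 of that paper, concerns dynamic crowd-out. If AI lowers equilibrium creation at a human-only steady state $K^{\HO}$, and selected creation is continuous in the stock, then the AI economy has a steady state in $[0,K^{\HO})$. Both premises restrict equilibrium objects. The conclusion may be met by the empty archive, and it does not exclude other AI steady states above $K^{\HO}$. We ask which primitives force crowd-out, and where the positive AI steady states can lie.

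The evidence makes the distinction between kinds of questions important. Activity on Stack Overflow fell after the release of ChatGPT \citep{delrio}, and the remaining questions shifted from basic to advanced \citep{han}. To the extent that basic questions are routine, this is the direction in which the two effects of AI conflict.

Our answer rests on one statistic. To hold an archive at a given size, the platform must answer enough novel questions to cover depreciation. Attracting those questions requires a certain resolution probability, which attracts routine questions too. We call the resulting total number of answers the \emph{maintenance workload}. It can be computed without knowing anything about contributors. The \emph{relief set} consists of the stocks at which AI lowers it.

We report three sets of findings, all under a single-crossing condition on participation. The first, which is our main result, characterizes crowd-out. Suppose the feedback from resolution to posting to pool quality has gain at most one. Then every positive AI steady state outside the relief set lies weakly below a human-only steady state. If nobody answers at an empty archive, it also lies weakly above a positive one. Neither uniqueness nor continuity of equilibrium is needed, and the conclusion fails for every larger bound on the gain. Conversely, with smooth user primitives, AI steady states can be placed anywhere in the interior of the relief set by a suitable choice of contributors. Crowd-out for every contributor population is therefore equivalent to an empty relief set (Corollary~\ref{cor:exact}).

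The second set concerns a given economy. If the gain is below one and better resolution does not tilt the question mix toward novel questions, there is at most one active equilibrium, and Sun's two premises can be settled directly: creation is continuous, and a shortfall is decided by an explicit test. With bounds on the contributors' response to the mix, we obtain an attained bound on the change in creation. If the archive changes payoffs gradually, paths converge monotonically. Sun's numerical example satisfies the conditions for uniqueness and convergence. The third set, under the conditions for uniqueness, identifies stocks that no reward for answering can sustain without logging private solutions.

The model is in Section~\ref{sec:model} and the main result is in Section~\ref{sec:main}. Sections~\ref{sec:dynamics} and~\ref{sec:policy} treat dynamics and policy. Section~\ref{sec:discussion} covers related work and limitations. The appendices contain the proofs, the numerical example, and an extension to longer query lifetimes.

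\section{Model}
\label{sec:model}

The model is that of \citet{sun}, with contributors indexed by ability rank and a general matching function. The environment $e$ is either human-only ($\HO$) or AI-enabled ($\AI$). If a mass $z_t$ of knowledge-enhancing queries is answered publicly at date $t$, creation is $h_t=\Delta z_t$ and the archive follows
\[
K_{t+1}=(1-\lambda)K_t+h_t,\qquad \lambda\in(0,1),\quad\Delta>0.
\]

\subsection{Users and posting}

A unit mass of problems arrives each period. A share $\pi\in(0,1)$ is routine (type $L$) and the rest is knowledge-enhancing (type $H$). A type-$\theta$ problem is solved privately with probability $a_\theta^e(K)\in[0,1)$. This probability is continuous and nondecreasing in $K$, with $a_\theta^{\AI}\ge a_\theta^{\HO}$. The unsolved masses are
\[
A_H^e(K)=(1-\pi)[1-a_H^e(K)],\qquad A_L^e(K)=\pi[1-a_L^e(K)].
\]
A public answer is worth $V_\theta$, where $V_H>V_L>0$. Posting costs have a continuous CDF $\Gamma$ with $\Gamma(0)=0$ and $\Gamma(d)>0$ for $d>0$. When a posted query is resolved with probability $\sigma\in(0,1]$, posted flow, its $H$-share, and the mass of answered $H$-queries are
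\[
Q^e(\sigma,K)=\sum_{\theta}A_\theta^e(K)\Gamma(\sigma V_\theta),\qquad
\omega^e=\frac{A_H^e(K)\Gamma(\sigma V_H)}{Q^e(\sigma,K)},\qquad
z^e=\sigma A_H^e(K)\Gamma(\sigma V_H).
\]
We call $(\pi,a_\theta^e,\Gamma,V_\theta,\lambda,\Delta)$ the \emph{user side}. It is \emph{smooth} if each $a_\theta^e$ is $C^1$ and $\Gamma$ is $C^1$ on $(0,V_H]$.

\subsection{Contributors and matching}

Potential contributors have ability ranks $n$ uniform on $[0,1]$. A matched contributor draws a cost from the CDF $F(\cdot\mid n)$, which is jointly continuous and nondecreasing in $n$, with $F(0\mid n)=0$. She does not condition on the query's type, and answers when the draw is at most
\[
c(\omega,K)=\max\{0,\;\beta\Delta\omega+u-C(K)\}.
\]
Here $\beta\ge0$ is her concern for the archive and $u\ge0$ is her private benefit. The common cost $C$ is continuous, strictly decreasing, and bounded below. \emph{Shutdown} refers to Sun's condition $C(0)>\beta\Delta+u$, under which nobody answers when the archive is nearly empty. We impose it only where stated.

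At cutoff $c$, the surplus from a match and the answer rate of the pool $[0,N]$ are
\[
\Pi(n,c)=\int_0^cF(c'\mid n)\,dc',\qquad \bar s(c,N)=\int_0^1F(c\mid tN)\,dt.
\]
Both are nondecreasing in each argument. Participation forgoes an outside option $w^e(n,K)\ge0$ that is continuous, strictly increasing in $n$, and nondecreasing in $K$, with $w^{\AI}\ge w^{\HO}$. Throughout we maintain \emph{single crossing}:
\begin{equation}
n\mapsto\Pi(n,c(1,K))-w^e(n,K)\quad\text{is strictly decreasing for every }(K,e).
\label{eq:sc}
\end{equation}
Sun's Assumption~2 imposes the corresponding condition at the equilibrium matching rate and cutoff. Ours is stronger in that it uses their largest possible values, which makes it a condition on primitives.

A pool $N$ and a flow $Q$ produce $M(N,Q)$ matches. The function $M$ is continuous and nondecreasing, with $0\le M\le\min\{N,Q\}$ and $M(tN,tQ)\ge tM(N,Q)$ for $t\in[0,1]$. Sun's baseline is the short-side rule $M=\min\{N,Q\}$. We call a collection $(F,\beta,u,C,w^e,M)$ with all these properties a \emph{contributor side}.

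\subsection{Period equilibrium and the supply of answers}

Given $Q>0$ and $c\in[0,c(1,K)]$, the ablest member of the pool $[0,n]$ gains
\[
D^e(n)=\frac{M(n,Q)}{n}\,\Pi(n,c)-w^e(n,K)
\]
from participating. An \emph{active equilibrium} at $(K,e)$ is a pair $(\sigma,N)\in(0,1]^2$ such that, with $Q=Q^e(\sigma,K)$ and $c=c(\omega^e(\sigma,K),K)$,
\begin{equation}
\sigma Q=M(N,Q)\,\bar s(c,N),\qquad D^e(N)\ge0\ \text{ with equality if }N<1.
\label{eq:equilibrium}
\end{equation}
Under the short-side rule these are Sun's conditions (E1)--(E8). There is also an inactive equilibrium, with no posting and no creation.

A stock $K>0$ is \emph{viable} if some equilibrium at $K$ has $h\ge\lambda K$, and is a \emph{steady state} if some equilibrium has $h=\lambda K$. These definitions cover every selection rule.

Define the pool and the answers that a given flow and cutoff call forth:
\[
N^e(Q,c,K)=\sup\{n\in(0,1]:D^e(n)\ge0\},\qquad Y^e(Q,c,K)=M(N^e,Q)\,\bar s(c,N^e),
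\]
with $\sup\emptyset=0$. The \emph{coverage ratio} divides answers supplied by answers expected:
\[
J^e(\sigma,K)=\frac{Y^e\big(Q^e(\sigma,K),\,c(\omega^e(\sigma,K),K),\,K\big)}{\sigma\,Q^e(\sigma,K)}.
\]

\begin{lemma}[Supply of answers]
\label{lem:supply}
\leavevmode
\begin{enumerate}
\item[(a)] $N^e$ and $Y^e$ are continuous, and nondecreasing in $Q$ and $c$. Moreover $Y^{\AI}\le Y^{\HO}\le Q$.
\item[(b)] $J^e$ is continuous, $J^e(1,K)\le1$, and $\sigma$ belongs to an active equilibrium if and only if $J^e(\sigma,K)=1$.
\item[(c)] If $\bar s(c,N)/N^\kappa$ is nonincreasing in $N$, then $Y^e(tQ,c,K)\ge t^{1+\kappa}Y^e(Q,c,K)$ for $t\in(0,1]$.
\end{enumerate}
\end{lemma}

Sun solves for posting first and participation second, which requires a choice among solutions of the posting problem. Solving for participation first avoids that choice. The ratio $J^e$ is single-valued and continuous even when equilibrium creation is neither.

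\section{AI and the Maintenance Workload}
\label{sec:main}

\subsection{The workload and the relief set}

Fix a target $z>0$ for answered $H$-queries. If $z\le A_H^e(K)\Gamma(V_H)$, exactly one resolution probability $\hat\sigma^e\in(0,1]$ solves $z^e(\hat\sigma^e,K)=z$. Meeting the target then takes
\begin{equation}
W^e(z,K)=\hat\sigma^eQ^e(\hat\sigma^e,K)=z+\hat\sigma^eA_L^e(K)\Gamma(\hat\sigma^eV_L)
\label{eq:workload}
\end{equation}
answers, and we write $\hat J^e(z,K)=J^e(\hat\sigma^e,K)$. For a larger target, set $W^e=\infty$ and $\hat J^e=0$.

When the argument $z$ is omitted, it equals the break-even target $\lambda K/\Delta$. Thus $W^e(K)$ is the maintenance workload. It is finite exactly on $(0,\bar K^e]$, where the \emph{ceiling} $\bar K^e$ is the unique solution of $\Delta A_H^e(K)\Gamma(V_H)=\lambda K$. Note that $\bar K^{\AI}\le\bar K^{\HO}$. The relief set is
\[
\Rel=\{K>0:\;W^{\AI}(K)<W^{\HO}(K)\}\subset(0,\bar K^{\AI}].
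\]
Workloads, ceilings, and the relief set depend on the user side alone.

By Lemma~\ref{lem:supply}, the positive steady states are the solutions of $\hat J^e(K)=1$. They form a closed subset of $(0,\bar K^e]$. Let $K_H^e$ be the largest, with $K_H^e=0$ if there is none. Under shutdown, a nonempty set of positive steady states also has a smallest element $K_U^e$.

To locate the relief set, write
\[
x=\frac{A_H^{\AI}(K)}{A_H^{\HO}(K)},\qquad y=\frac{A_L^{\AI}(K)}{A_L^{\HO}(K)},\qquad \chi(\sigma)=\frac{\Gamma(\sigma V_H)}{\Gamma(\sigma V_L)}.
\]
The fractions $x$ and $y$ of previously unsolved problems remain unsolved under AI.

\begin{lemma}[Diversion and the workload]
\label{lem:relief}
Suppose $W^{\AI}(z,K)<\infty$.
\begin{enumerate}
\item[(a)] If $\chi$ is nonincreasing and $x\le y$, then $W^{\AI}\ge W^{\HO}$, strictly if $x<y$.
\item[(b)] If $\Gamma(d)/d^\eps$ is nonincreasing for some $\eps>0$ and $y<x^{1+\eps}$, then $W^{\AI}<W^{\HO}$.
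\item[(c)] If $\Gamma$ is isoelastic on $[0,V_H]$, then $W^{\AI}<W^{\HO}$ if and only if $y<x$.
\end{enumerate}
\end{lemma}

The inequality $y<x$ is Sun's condition for AI to enrich the posted pool at fixed posting probabilities. The workload compares the two pools at equal knowledge output, and so includes the change in posting that equal output requires.

\subsection{Dynamic crowd-out}

Higher resolution brings more queries. More queries draw abler contributors into the pool, and abler contributors raise resolution. We bound the gain around this loop.

\begin{assumption}[Bounded feedback]
\label{ass:feedback}
There are $\eps,\kappa>0$ with $\eps\kappa\le1$ such that $\Gamma(d)/d^\eps$ is nonincreasing in $d$ and, for every $c$, $\bar s(c,N)/N^\kappa$ is nonincreasing in $N$.
\end{assumption}

The elasticity of $\bar s$ in $N$ is $F(c\mid N)/\bar s(c,N)-1$. The assumption therefore holds if $\Gamma$ is concave and the ablest member of any pool answers at most twice as often as the pool's average member. It places no bound on $\beta$ and allows multiple active equilibria.

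\begin{lemma}[Comparison at equal output]
\label{lem:compare}
Suppose $W^{\AI}(z,K)\ge W^{\HO}(z,K)$ and $\hat J^{\AI}(z,K)\ge1$.
\begin{enumerate}
\item[(a)] Some human-only equilibrium at $K$ creates at least $\Delta z$.
\item[(b)] Under Assumption~\ref{ass:feedback}, $\hat J^{\HO}(z,K)\ge\hat J^{\AI}(z,K)$, strictly if the workloads differ.
\end{enumerate}
\end{lemma}

The difficulty is that a heavier workload can help. To reach the same output from fewer $H$-problems, the AI platform must offer higher resolution. It may then carry more traffic and attract a better pool. Bounded feedback ensures that the gain in quality does not exceed the required gain in resolution.

\begin{proposition}[Crowd-out outside the relief set]
\label{prop:crowdout}
Let $K\notin\Rel$ be a positive AI steady state.
\begin{enumerate}
\item[(i)] $K$ is viable in the human-only economy.
\item[(ii)] Under Assumption~\ref{ass:feedback}, $K\le K_H^{\HO}$. If shutdown also holds, then $K\ge K_U^{\HO}$. Both inequalities are strict when $W^{\AI}(K)>W^{\HO}(K)$.
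\end{enumerate}
\end{proposition}

In particular, suppose bounded feedback and shutdown hold and AI strictly raises the workload on $(0,\bar K^{\AI}]$. Then either AI has no positive steady state, or
\[
K_U^{\HO}<K_U^{\AI}\le K_H^{\AI}<K_H^{\HO}.
\]
This is the two-sided narrowing that Sun illustrates numerically. The next result shows that the constant in Assumption~\ref{ass:feedback} is the best possible.

\begin{proposition}[Sharpness of the feedback bound]
\label{prop:sharp}
For any $\eps,\kappa>0$ with $\eps\kappa>1$, there is an economy with short-side matching, shutdown, constant $\chi$, and $\Rel=\emptyset$ that satisfies the two monotonicity conditions of Assumption~\ref{ass:feedback}, in which the AI environment has at least two positive steady states and the human-only environment has none. The human-only environment has multiple active equilibria at some stock.
\end{proposition}

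By Proposition~\ref{prop:crowdout}(i), the human-only platform in this economy can produce more than depreciation at some stocks. No equilibrium lets it produce exactly that amount.

\subsection{Reversal and the exact condition}

Within the relief set and below the ceiling, the user side puts no restriction on the comparison.

\begin{proposition}[Reversal inside the relief set]
\label{prop:reversal}
Fix a smooth user side. Let $\Via^e\subset(0,\bar K^e)$, for $e\in\{\HO,\AI\}$, be compact sets, possibly empty, with
\[
\Via^{\AI}\subset\operatorname{int}(\Via^{\HO})\cup\Rel.
\]
There is a contributor side for which the viable stocks in environment $e$ are exactly $\Via^e$, and the positive steady states are exactly its boundary points. It can be chosen with short-side matching, $\beta=0$, costs independent of ability, $w^{\AI}>w^{\HO}$, and shutdown. It then has at most one active equilibrium at each stock, and active creation, set to zero where there is none, is continuous.
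\end{proposition}

Together, Propositions~\ref{prop:crowdout} and~\ref{prop:reversal} give our main conclusion.

\begin{corollary}[An exact condition for dynamic crowd-out]
\label{cor:exact}
Fix a smooth user side with $\Gamma(d)/d^\eps$ nonincreasing for some $\eps>0$.
\begin{enumerate}
\item[(i)] $K_H^{\AI}\le K_H^{\HO}$ for every contributor side satisfying Assumption~\ref{ass:feedback} if and only if $\Rel=\emptyset$.
\item[(ii)] Fix $0<k_U<k_H<\bar K^{\HO}$. Consider the contributor sides that satisfy Assumption~\ref{ass:feedback} and shutdown and yield $(K_U^{\HO},K_H^{\HO})=(k_U,k_H)$. A stock $K\in(0,\bar K^{\AI})\setminus\{k_U,k_H\}$ is an AI steady state for at least one of them if and only if $K\in(k_U,k_H)\cup\Rel$.
\end{enumerate}
\end{corollary}

Two cases of Proposition~\ref{prop:reversal} are worth isolating. If $\Rel\ne\emptyset$, take $\Via^{\HO}=\emptyset$ and let $\Via^{\AI}$ be an interval in $\Rel$. The human-only archive then vanishes from every initial stock, while AI sustains a positive one despite raising every outside option. Alternatively, let $\Via^{\HO}$ be an interval lying below $\Via^{\AI}$. Sun's shortfall premise then holds at both positive human-only steady states, yet each positive AI steady state exceeds them. A shortfall at the old steady states does not by itself rank the largest archives.

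\section{Creation and Archive Dynamics}
\label{sec:dynamics}

We now fix the contributor side and ask what happens in a particular economy, including at stocks in the relief set.

\subsection{Uniqueness and the pivotal contributor}

\begin{assumption}[Strict feedback bound and corrective mix]
\label{ass:mix}
Assumption~\ref{ass:feedback} holds with $\eps\kappa<1$, and $\chi$ is nonincreasing.
\end{assumption}

As Sun observes, the condition on $\chi$ holds when the elasticity of $\Gamma$ is nonincreasing. Sun's global uniqueness and continuity result also requires condition (P3), which is monotonicity of a residual evaluated along solutions of the posting problem. The feedback bound takes its place.

\begin{proposition}[Uniqueness, continuity, and a test for a shortfall]
\label{prop:unique}
Under Assumption~\ref{ass:mix}, there is at most one active equilibrium at each $(K,e)$. Let $h^e(K)$ be its creation, or zero if there is none.
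\begin{enumerate}
\item[(i)] $h^e$ is continuous on $[0,\infty)$, and $h^e(K)-\Delta z$ has the sign of $\hat J^e(z,K)-1$ for every $z>0$.
\item[(ii)] For $K\in(0,\bar K^e]$, evaluate $Q$ and $c$ at $\hat\sigma^e(K)$. Let $n^*$ be the smallest $n\in(0,1]$ with $M(n,Q)\bar s(c,n)\ge W^e(K)$. Then $h^e(K)<\lambda K$ if and only if either no such $n$ exists or
\[
w^e(n^*,K)>\frac{M(n^*,Q)}{n^*}\,\Pi(n^*,c).
\]
\end{enumerate}
\end{proposition}

Above the ceiling, creation always falls short. Below it, the entire outside-option schedule matters only through one pivotal contributor, whose rank can be found without solving for equilibrium. With $e=\AI$ and $K=K^{\HO}$, this decides Sun's shortfall premise. Part~(i) supplies the continuity premise of Sun's Propositions~2 and~3. From here on we follow Sun in selecting the active equilibrium whenever it exists.

\subsection{The size of the change in creation}

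Fix a stock with an active human-only equilibrium. Let $\omega_0$, $c_0$, and $\mu_0=M(N_0,Q_0)/Q_0$ be its $H$-share, cutoff, and query match probability. At unchanged resolution, AI would leave a fraction $\varphi$ of traffic and move the cutoff to $\tilde c$, where
\[
\varphi=\omega_0x+(1-\omega_0)y,\qquad \tilde c=c(\omega_0x/\varphi,K).
\]

\begin{proposition}[An attained bound on creation]
\label{prop:bound}
Maintain Assumption~\ref{ass:mix}. Suppose that, for some $\tau\in[1,\varphi^{-1/\eps}]$ and all $n\in(0,1]$,
\begin{equation}
F(\tilde c\mid n)\le\tau F(c_0\mid n),\qquad
\frac{\Pi(n,\tilde c)}{w^{\AI}(n,K)}\le\frac{\Pi(n,c_0)}{w^{\HO}(n,K)}.
\label{eq:response}
\end{equation}
Then
\begin{equation}
\frac{h^{\AI}(K)}{h^{\HO}(K)}\le x\,\min\left\{\frac{\tau}{\varphi},\;\Big(\frac{\tau}{\mu_0}\Big)^{1+\eps}\right\}.
\label{eq:bound}
\end{equation}
Equality holds if matching is short-side, $\Gamma$ is proportional to $d^\eps$ on $[0,V_H]$, costs are independent of ability, and both conditions in \eqref{eq:response} hold with equality.
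\end{proposition}

Condition \eqref{eq:response} says that the new mix raises answer probabilities by a factor of at most $\tau$, and that outside options keep pace with match surplus. It holds with $\tau=1$ whenever $\beta=0$ or $x\le y$. In those cases AI can raise creation only if $x>y$ and $x>\mu_0^{1+\eps}$. It must divert routine problems disproportionately, and the platform must have been congested enough to use the freed attention.

\subsection{Convergence of the archive}

Let $I=[0,\Delta(1-\pi)/\lambda]$. This interval contains every steady state, and paths that start in it remain in it. To compare paths we must exclude overshooting.

\begin{assumption}[Gradual archive effects]
\label{ass:gradual}
There are $\ell,\xi\ge0$ such that, for each $e$, $Q\in(0,1]$, and $\omega\in[0,1]$, the functions
\[
A_H^e(K)/A_L^e(K),\qquad \exp(\ell K)A_L^e(K),\qquad Y^e(Q,c(\omega,K),K)+\xi K
\]
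are nondecreasing on $I$, and
\begin{equation}
\Delta\big[(1+\kappa)(1-\pi)\ell+(1+\eps)\xi\big]\le(1-\lambda)(1-\eps\kappa).
\label{eq:gradual}
\end{equation}
\end{assumption}

Thus a larger archive helps at least as much with routine problems as with novel ones, and erodes questions and answers only at bounded rates. The third monotonicity holds, for instance, if $w^e$ and $\Pi$ are $C^1$ and
\begin{equation}
\partial_Kw^e(n,K)\le\xi\big[\partial_nw^e(n,K)-\partial_n\Pi(n,c(1,K))\big].
\label{eq:xi}
\end{equation}

\begin{proposition}[Global convergence and ordered paths]
\label{prop:paths}
Maintain Assumptions~\ref{ass:mix} and~\ref{ass:gradual}.
\begin{enumerate}
\item[(i)] In either environment, every path starting in $I$ is monotone. It converges to the nearest steady state, possibly zero, in the direction of its initial drift.
\item[(ii)] Let $K^{\HO}>0$ be a human-only steady state with $W^{\AI}(K^{\HO})>W^{\HO}(K^{\HO})$ or, more generally, $h^{\AI}(K^{\HO})<\lambda K^{\HO}$. The AI path from $K^{\HO}$ falls to the largest AI steady state below it. This limit is positive if and only if some stock in $(0,K^{\HO})$ is viable under AI.
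\item[(iii)] Start both environments at the same positive stock in $I$. If $\Rel=\emptyset$, then $\lim_tK_t^{\AI}\le\lim_tK_t^{\HO}$. If $x\le y$ throughout $I$, then $K_t^{\AI}\le K_t^{\HO}$ at every date.
\end{enumerate}
\end{proposition}

Sun proves collapse below the smallest positive steady state, and local stability of the largest one under conditions on the derivative of equilibrium creation. Part~(i) determines every basin of attraction in $I$. Appendix~\ref{app:example} verifies both assumptions for Sun's numerical specification.

\section{Policy Instruments and the Ceiling}
\label{sec:policy}

Sun considers two instruments. A reward $\zeta\ge0$ per answer replaces $u$ with $u+\zeta$. Conversion logs a fraction $\eta$ of privately solved $H$-problems without affecting current decisions. To sustain $K$ under AI, public answering must then meet the target
\[
z_\eta=\lambda K/\Delta-\eta(1-\pi)a_H^{\AI}(K).
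\]
Sun signs the effect of a reward with posting and participation held fixed. Proposition~\ref{prop:unique} lets both respond.

\begin{corollary}[The reach of rewards]
\label{cor:policy}
Suppose Assumption~\ref{ass:mix} holds and \eqref{eq:sc} holds at every reward. Equilibrium creation at each stock is nondecreasing in $\zeta$. If $z_\eta>A_H^{\AI}(K)\Gamma(V_H)$, no reward allows creation and conversion together to cover depreciation at $K$. If the reverse strict inequality holds and matching is short-side, every sufficiently large reward does.
\end{corollary}

Under short-side matching, then, rewards can overcome any shortage of answerers below the ceiling. Above it the platform is short of questions, and only conversion can close the gap.

\section{Discussion}
\label{sec:discussion}

Under bounded feedback, whether AI must crowd out the archive depends on how it changes the number of answers that maintenance requires. Outside the relief set the comparison needs no further information about contributors. Inside it, such information is indispensable.

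The closest work is \citet{sun}, to whom we owe the model, the policy instruments, the numerical example, and the stationary formulation with longer lifetimes. Sun also identifies congestion relief and a richer question mix as forces that work against crowd-out. Our contribution is to determine when they can overturn it. The idea that AI can redirect people toward more valuable contributions appears earlier in \citet{gans}.

Other models reach related conclusions through different mechanisms. In \citet{acemoglu}, AI substitutes for learning effort, and knowledge can collapse when effort is sufficiently elastic and recommendations are sufficiently accurate. \citet{braess,selective} study a strategic AI provider that draws users from a forum. The latter paper uses a Lipschitz bound to make data accumulation monotone and so compare paths, much as we use Assumption~\ref{ass:gradual}.

Several of our tools are standard. Comparing extreme solutions of a scalar equation follows \citet{milgrom}. Working backward from a target allocation to avoid a coordination problem is in the spirit of \citet{weyl}. The feedback in Assumption~\ref{ass:feedback} is a thick-market externality of the kind studied by \citet{diamond}, and uniqueness from a less than proportional response is a familiar argument \citep[see][]{kennan}.

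The results have limits. Proposition~\ref{prop:reversal} uses contributor populations built for the purpose, so it shows what the model permits and says nothing about how common reversals are. We do not prove convergence in general without Assumption~\ref{ass:gradual}. For queries that live longer than one period we treat only steady states. Finally, we compare archives and make no claim about welfare, which would also count the private gains from AI.

\appendix

\section{Proofs}

When the environments are compared at a common stock, subscript $0$ marks human-only values and subscript $1$ marks AI values. We drop arguments that are held fixed.

\subsection{Proof of Lemma~\ref{lem:supply}}

\emph{Participation.} Take $n<n'$, $\nu\in[0,1]$, and $c\le c(1,K)$. Since $F$ is nondecreasing in rank, \eqref{eq:sc} gives
\begin{equation}
\nu[\Pi(n',c)-\Pi(n,c)]\le\Pi(n',c(1,K))-\Pi(n,c(1,K))<w(n',K)-w(n,K).
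\label{eq:sc2}
\end{equation}
The ratio $M(n,Q)/n$ is at most one. It is nonincreasing in $n$ because $M(tn,Q)\ge M(tn,tQ)\ge tM(n,Q)$. Hence $D$ is strictly decreasing, positive on $(0,N^e)$, and negative on $(N^e,1]$.

These strict signs survive small changes in $(Q,c,K)$, so $N^e$ is continuous, and so is $Y^e$. Raising $Q$ or $c$, or lowering $w$, raises $D$ pointwise. Since $M$ and $\bar s$ are nondecreasing and $M\bar s\le Q$, part~(a) follows.

\emph{Equilibrium.} A pool $N\in(0,1]$ satisfies the second condition in \eqref{eq:equilibrium} exactly when $N=N^e$. The first condition then reads $J=1$. Conversely, $J=1$ implies $Y>0$ and hence $N^e>0$. Continuity of $J$ and the bound $J(1,K)\le1$ follow from (a).

\emph{Scaling.} There is nothing to prove if $N=N^e(Q,c,K)$ is zero. Otherwise let $\nu=M(N,Q)/N$, so that $\nu\Pi(N,c)\ge w(N,K)$. By \eqref{eq:sc2}, $\nu\Pi(tN,c)\ge w(tN,K)$. Also $M(tN,tQ)/(tN)\ge\nu$. Thus $N^e(tQ,c,K)\ge tN$, and
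\[
Y(tQ,c,K)\ge M(tN,tQ)\,\bar s(c,tN)\ge t^{1+\kappa}Y(Q,c,K).
\]
This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:relief}}

Equal output means $x\sigma_1\Gamma(\sigma_1V_H)=\sigma_0\Gamma(\sigma_0V_H)$, so $1\le\sigma_1/\sigma_0\le1/x$. By \eqref{eq:workload},
\[
\frac{W_1-z}{W_0-z}=y\,\frac{\sigma_1\Gamma(\sigma_1V_L)}{\sigma_0\Gamma(\sigma_0V_L)}=\frac yx\cdot\frac{\chi(\sigma_0)}{\chi(\sigma_1)}.
\]
The last expression is at least $y/x$ in case (a) and equals $y/x$ in case (c). In case (b) the middle expression is at most $y(\sigma_1/\sigma_0)^{1+\eps}\le y/x^{1+\eps}<1$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Since $\hat J^{\AI}\ge1$, the target is feasible under AI. It is therefore feasible in both environments, with $\sigma_0\le\sigma_1$. Evaluate all objects at these probabilities. We have $\omega_i=z/W_i$, so $\omega_0\ge\omega_1$ and $c_0\ge c_1$. Also $Y_1>0$.

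\emph{Case $Q_0\ge Q_1$.} Lemma~\ref{lem:supply}(a) gives $Y_0\ge Y_1$. Hence $Y_0/W_0\ge Y_1/W_1\ge1$, and the first inequality is strict if $W_0<W_1$. This proves (b). Since $J^{\HO}(\sigma_0)\ge1\ge J^{\HO}(1)$, there is an equilibrium in $[\sigma_0,1]$, which proves (a).

\emph{Case $Q_0<Q_1$, part (a).} We have $Q^{\HO}(\sigma_1)\ge Q_1$, so some $\sigma'\in(\sigma_0,\sigma_1]$ has $Q^{\HO}(\sigma')=Q_1$. The human-only $H$-flow at $\sigma'$ is at least $z/\sigma_0$, and therefore at least the AI $H$-flow $z/\sigma_1$. The $H$-share at $\sigma'$ is thus at least $\omega_1$. By Lemma~\ref{lem:supply}(a),
\[
J^{\HO}(\sigma')\ge\frac{Y_1}{\sigma'Q_1}\ge\frac{Y_1}{\sigma_1Q_1}\ge1.
\]
There is an equilibrium in $[\sigma',1]$, and it creates at least $\Delta z$.

\emph{Case $Q_0<Q_1$, part (b).} If $x=1$, then $\sigma_0=\sigma_1$ and $Q_0\ge Q_1$. So $x<1$, and
\[
Q_0>Q^{\AI}(\sigma_0)\ge(\sigma_0/\sigma_1)^\eps Q_1.
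\]
Lemma~\ref{lem:supply}(a) and (c) give $Y_0\ge Y^{\AI}(Q_0,c_1,K)\ge(Q_0/Q_1)^{1+\kappa}Y_1$. Consequently
\[
\frac{\hat J^{\HO}}{\hat J^{\AI}}\ge\Big(\frac{Q_0}{Q_1}\Big)^\kappa\frac{\sigma_1}{\sigma_0}>\Big(\frac{\sigma_1}{\sigma_0}\Big)^{1-\eps\kappa}\ge1,
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:crowdout}}

We have $\hat J^{\AI}(K)=1$, so Lemma~\ref{lem:compare}(a) gives (i). Under Assumption~\ref{ass:feedback}, Lemma~\ref{lem:compare}(b) gives $\hat J^{\HO}(K)\ge1$.

The function $\hat J^{\HO}$ is continuous on $(0,\bar K^{\HO}]$. It is at most one at the ceiling, where $\hat\sigma^{\HO}=1$. It therefore equals one somewhere in $[K,\bar K^{\HO}]$. Under shutdown the cutoff is zero at all small stocks, so $\hat J^{\HO}$ vanishes there and equals one somewhere in $(0,K]$. If the workloads differ, then $\hat J^{\HO}(K)>1$ and neither solution is $K$ itself. \qed

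\subsection{Proof of Proposition~\ref{prop:sharp}}

\emph{User side.} Take any $\lambda$ and $\Delta$. Let $\Gamma(d)=\min\{1,d^\eps\}$, $V_H=1$, and $V_L=1/2$, so that $\chi$ is constant. Set $a_H^{\AI}=1/2$ and the other three private-resolution rates to zero. Then $x<y$, and Lemma~\ref{lem:relief} gives $\Rel=\emptyset$.

Posted flow is $B^e\sigma^\eps$ with $B^e=A_H^e+2^{-\eps}\pi$. At break-even, $\sigma_0/\sigma_1=2^{-1/(1+\eps)}$, so
\[
\frac{Q_0^\kappa/\sigma_0}{Q_1^\kappa/\sigma_1}=\Big(\frac{B^{\HO}}{B^{\AI}}\Big)^\kappa2^{-(\eps\kappa-1)/(1+\eps)}.
\]
Choose $\pi$ close enough to one that this ratio is below one.

Fix a stock $K^\circ>0$ so small that $(1+\kappa)\sigma_1<1$, and put $b=\sigma_1/Q_1^\kappa$ at that stock. Then $bQ_0^\kappa<\sigma_0$ at $K^\circ$. Choose $\delta\in(0,1/4)$ such that, at $K^\circ$, we have $\delta+(1+\kappa)\sigma_1<1$ and
\begin{equation}
\delta+b\Big(\frac{Q_0}{1-2\delta}\Big)^\kappa<\sigma_0.
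\label{eq:window}
\end{equation}
By continuity, \eqref{eq:window} holds on an interval $[K_-,K_+]\subset(0,\bar K^{\AI})$ with $K^\circ$ in its interior.

\emph{Contributor side.} Let $p(n)=\min\{1,\delta+(1+\kappa)bn^\kappa\}$. Let $F(c\mid n)=cp(n)$ for $c\le1$, rising linearly to one at $c=2$. For each $c$, this is a nonnegative combination of $p(n)$ and a constant. Hence $F(c\mid n)/n^\kappa$ is nonincreasing, and so is $\bar s(c,N)/N^\kappa$.

Use short-side matching, $\beta=0$, and $u=1$. For a small $\iota>0$, take a smooth positive $C$ with $C'<0$, $C(K_-)>1$, and $C(K^\circ)=\iota$. Shutdown holds, and the cutoff is always below one. Take a smooth nondecreasing $v$ equal to $1$ on $[0,K^\circ]$ and to $2$ on $[K_+,\infty)$. Set
\[
w^{\HO}(n,K)=\tfrac12v(K)\big[p(n)-\delta^2(2-n)\big],\qquad w^{\AI}=(1+\iota)w^{\HO}.
\]
Since $\Pi(n,c)=c^2p(n)/2$ and $c<1\le v$, single crossing holds.

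\emph{No positive human-only steady state.} Nobody answers when $K\le K_-$. Since $p\ge\delta$, we have $w^{\HO}\ge v(1-2\delta)p/2$. A positive pool therefore requires $\min\{1,Q/N\}\ge v(1-2\delta)$. This is impossible when $K\ge K_+$. On $[K_-,K_+]$ it gives $N\le Q_0/(1-2\delta)$, and \eqref{eq:window} yields
\[
Y_0\le Q_0(\delta+bN^\kappa)<\sigma_0Q_0.
\]
Thus $\hat J^{\HO}<1$ at every positive stock.

\emph{AI steady states.} Take $\iota$ so small that $(1-\iota)^2p>(1+\iota)(p-\delta^2)$ on $[0,1]$ and $(1-\iota)(\delta+\sigma_1)>\sigma_1$ at $K^\circ$. At that stock $\Pi>w^{\AI}$ for every rank, so the pool is at least as large as the posted flow in both environments. Whenever the flow is at least $Q_1$, it follows that
\[
Y^e/Q\ge\bar s(1-\iota,Q_1)=(1-\iota)(\delta+\sigma_1)>\sigma_1.
\]
Hence $\hat J^{\AI}(K^\circ)>1$. The intermediate value argument in the proof of Proposition~\ref{prop:crowdout} gives an AI steady state on each side of $K^\circ$.

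\emph{Multiplicity.} Since $Q^{\HO}(\sigma_1)\ge Q_1$, the same display gives $J^{\HO}(\sigma_1,K^\circ)>1$. But $J^{\HO}(\sigma_0,K^\circ)<1$ and $J^{\HO}(1,K^\circ)\le1$. There are human-only equilibria in both $(\sigma_0,\sigma_1)$ and $(\sigma_1,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:reversal}}

We first choose capacity profiles that cover the workloads exactly on the prescribed sets. We then generate them from monotone costs and outside options.

\emph{Capacity profiles.} Choose $k\in(0,\bar K^{\AI})$ below every point of both sets, and let $Z=[k/2,\bar K^{\HO}]$. The derivative of $\sigma\Gamma(\sigma V_H)$ is positive on $(0,1]$, so $W^e$ is $C^1$ on $(0,\bar K^e]$. Let $\widetilde W$ be a $C^1$ function on $Z$ that agrees with $W^{\AI}$ up to $\bar K^{\AI}$.

Every open subset of the line is the positivity set of a nonnegative smooth function. Take such functions $p^e$ for $\operatorname{int}(\Via^e)$ and $r^e$ for the complement of $\Via^e$. For $t>0$ define
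\[
f^{\HO}=W^{\HO}+tp^{\HO}-r^{\HO}/t,\qquad f^{\AI}=\widetilde W+p^{\AI}/t-tr^{\AI}.
\]
On $[k/2,\bar K^e]$, the difference $f^e-W^e$ is positive in the interior of $\Via^e$, zero on its boundary, and negative elsewhere.

The gap $f^{\HO}-f^{\AI}$ is nondecreasing in $t$. Where $p^{\HO}+r^{\AI}>0$, it tends to infinity. Every other point of $Z$ lies in $\Via^{\AI}\setminus\operatorname{int}(\Via^{\HO})\subset\Rel$, where the gap tends to $W^{\HO}-W^{\AI}>0$. The sets on which the gap is positive thus form an increasing open cover of $Z$. By compactness, one value of $t$ makes it positive throughout $Z$.

Fix this $t$, and extend $f^{\HO}$ and $\log(f^{\HO}-f^{\AI})$ to compactly supported $C^1$ functions on the line. Both profiles are now bounded with bounded derivatives, and $f^{\HO}>f^{\AI}$ everywhere.

\emph{Contributor side.} Use short-side matching, $\beta=0$, and costs uniform on $[0,1]$ at every rank. Choose $b>\max_e\sup|(f^e)'|$ and set
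\[
w^e(n,K)=\exp\big(bK+n-f^e(K)\big).
\]
This is strictly increasing in both arguments, and $w^{\AI}>w^{\HO}$. Single crossing holds because $\Pi$ does not depend on rank. On $[0,\bar K^{\HO}]$ let
\[
g(K)=\exp(bK)+\tfrac12-b'\max\{0,k-K\}^2,
\]
with $b'$ so large that $g(k/2)<0$. Continue $g$ as a bounded $C^1$ function with positive derivative. Put $u=\sup g$ and $C=u-g$. The cutoff is then $c=\max\{0,g(K)\}$, and shutdown holds.

\emph{Equilibrium.} Let $\widehat N=\sup\{n\in(0,1]:\Pi\ge w^e(n,K)\}$. Under short-side matching, $\min\{\widehat N,Q\}\le N^e\le\widehat N$. Hence
\begin{equation}
Y^e=\min\{\widehat N,Q\}\,F(c),\qquad J^e=\min\Big\{\frac{\widehat N}{\sigma Q},\frac1\sigma\Big\}F(c).
\label{eq:capacity}
\end{equation}
So $\sigma<\sigma'$ and $J^e(\sigma')>0$ imply $J^e(\sigma)>J^e(\sigma')$. The second step of the proof of Proposition~\ref{prop:unique} uses only this property and Lemma~\ref{lem:supply}. It gives uniqueness and continuity, and shows that $K$ is viable exactly when $\hat J^e(K)\ge1$.

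\emph{Viable stocks.} On $[k,\bar K^{\HO}]$ we have $c>1$, so $F(c)=1$ and $\Pi=c-\frac12=\exp(bK)$. Thus $\widehat N$ is $f^e(K)$ truncated to $[0,1]$. For $K\in[k,\bar K^e)$, the break-even values satisfy $0<W^e<Q\le1$, so $\hat J^e-1$ has the sign of $f^e-W^e$.

On $[k/2,k]$ and at $\bar K^e$, we have $\Pi\le\exp(bK)$ and therefore $Y^e\le\max\{0,f^e\}<W^e$. Below $k/2$ nobody answers, and above $\bar K^e$ the target is infeasible. The viable stocks and the steady states are as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Proposition~\ref{prop:crowdout}(ii) gives sufficiency in (i) and necessity in (ii). In Proposition~\ref{prop:reversal} the answer rate does not depend on $N$, so the contributor sides built there satisfy Assumption~\ref{ass:feedback}.

The set $\Rel$ is relatively open in $(0,\bar K^{\AI}]$. If it is nonempty, it contains a compact interval below the ceiling. Taking this interval as $\Via^{\AI}$, with $\Via^{\HO}=\emptyset$, proves necessity in (i).

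For sufficiency in (ii), take $\Via^{\HO}=[k_U,k_H]$. Let $\Via^{\AI}$ be a short compact interval in $(k_U,k_H)\cup\Rel$ whose right endpoint is $K$. \qed

\subsection{Proof of Proposition~\ref{prop:unique}}

\emph{Decreasing coverage.} Let $\sigma<\sigma'$, and use primes for values at $\sigma'$. Since $\chi$ is nonincreasing, $\omega'\le\omega$ and $c'\le c$. Also $1\le Q'/Q\le(\sigma'/\sigma)^\eps$. Lemma~\ref{lem:supply} gives $Y'\le(Q'/Q)^{1+\kappa}Y$, so
\[
J(\sigma')\le(\sigma'/\sigma)^{\eps\kappa-1}J(\sigma).
\]
Thus $J(\sigma')>0$ implies $J(\sigma)>J(\sigma')$.

\emph{Uniqueness and continuity.} Let $\sigma^*(K)=\sup\{\sigma\in(0,1]:J(\sigma,K)\ge1\}$. Then $J>1$ on $(0,\sigma^*)$ and $J<1$ on $(\sigma^*,1]$. If $\sigma^*>0$, continuity and $J(1)\le1$ give $J(\sigma^*)=1$, so $\sigma^*$ is the only active equilibrium. If $\sigma^*=0$, there is none.

The strict inequalities at a fixed $\sigma$ survive small changes in $K$, so $\sigma^*$ is continuous. So is $h=\Delta\sigma^*A_H\Gamma(\sigma^*V_H)$. For a feasible target, $h-\Delta z$ and $\hat J-1$ both have the sign of $\sigma^*-\hat\sigma$. For an infeasible target, both are negative.

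\emph{The pivotal contributor.} By (i), $h\ge\lambda K$ exactly when $Y\ge W$ at break-even. The function $M(n,Q)\bar s(c,n)$ is continuous and nondecreasing in $n$, and vanishes at zero. So $Y\ge W$ exactly when $n^*$ exists and $N^e\ge n^*$. Since $D$ is continuous and strictly decreasing, the last inequality is equivalent to $D(n^*)\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:bound}}

\emph{The bound.} Subscripts now refer to equilibrium values. The right side of \eqref{eq:bound} is at least $x$. If AI is inactive or $\sigma_1\le\sigma_0$, the creation ratio is at most $x$. So suppose $r=\sigma_1/\sigma_0>1$, and write $q=Q_1/Q_0$.

Since $\chi$ is nonincreasing, $\omega_1\le\omega^{\AI}(\sigma_0)=\omega_0x/\varphi$, and so $c_1\le\tilde c$. The second condition in \eqref{eq:response} gives $N_1\le N^{\HO}(Q_1,c_0,K)$. The first then gives
\begin{equation}
\sigma_1Q_1\le\tau\,Y^{\HO}(Q_1,c_0,K).
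\label{eq:tau}
\end{equation}
If $q>1$, Lemma~\ref{lem:supply}(c) turns this into $r\le\tau q^\kappa$. Since $Q^{\AI}(\sigma_0)=\varphi Q_0$, we would have
\[
q\le\varphi r^\eps\le\varphi\tau^\eps q^{\eps\kappa}<q.
\]
Hence $q\le1$ and $N_1\le N_0$.

Now \eqref{eq:tau} gives $rq\le\tau$. Also $\sigma_1\le\bar s(c_1,N_1)\le\tau\bar s(c_0,N_0)=\tau\sigma_0/\mu_0$. The creation ratio equals $(\omega_1/\omega_0)rq\le x\tau/\varphi$. It is also at most $xr^{1+\eps}\le x(\tau/\mu_0)^{1+\eps}$.

\emph{Equality.} Under the stated conditions, flow is $B_i\sigma^\eps$ with $B_1=\varphi B_0$, and the mix does not depend on $\sigma$. The cutoffs are $c_0$ and $\tilde c$, with answer rates $s_0$ and $s_1=\tau s_0$. Formula \eqref{eq:capacity} applies, with the same $\widehat N$ in both environments. Total answers are therefore
\[
Y_i=\min\{\widehat Ns_i,\;B_is_i^{1+\eps}\},\qquad\text{where }B_0s_0^{1+\eps}=Y_0/\mu_0^{1+\eps}.
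\]
If $\mu_0<1$, then $\widehat Ns_1=\tau Y_0$. If $\mu_0=1$, then $\widehat Ns_1\ge\tau Y_0\ge\varphi\tau^{1+\eps}Y_0$. In either case $Y_1/Y_0=\min\{\tau,\varphi(\tau/\mu_0)^{1+\eps}\}$. Multiplying by $\omega_1/\omega_0=x/\varphi$ gives equality in \eqref{eq:bound}. \qed

\subsection{Proof of Proposition~\ref{prop:paths}}

\emph{A bound on the decline of creation.} Fix an environment and a stock $K\in I$ below the right endpoint. Write $z=h(K)/\Delta$, and use primes for equilibrium values at $K+\delta$. We claim that, as $\delta\downarrow0$,
\begin{equation}
z-z'\le\Lambda\delta+o(\delta),\qquad \Lambda=\frac{(1+\kappa)(1-\pi)\ell+(1+\eps)\xi}{1-\eps\kappa}.
\label{eq:dini}
\end{equation}
This is immediate if $z=0$, so let $z>0$. By Proposition~\ref{prop:unique} and its proof, $\sigma'\to\sigma>0$ and $Q'\to Q$. Assumption~\ref{ass:gradual} gives $A_\theta(K+\delta)\ge\exp(-\ell\delta)A_\theta(K)$ for both types. If $\sigma'\ge\sigma$, then $z-z'\le z\ell\delta\le\Lambda\delta$.

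If $\sigma'<\sigma$, then $Q'\le Q$. Also $\omega'\ge\omega$, because $A_H/A_L$ is nondecreasing and $\chi$ is nonincreasing. Lemma~\ref{lem:supply} and the third monotonicity in Assumption~\ref{ass:gradual} give
\[
\sigma'Q'\ge Y(Q',c(\omega,K),K)-\xi\delta\ge(Q'/Q)^{1+\kappa}\sigma Q-\xi\delta.
\]
Put $a=\log(\sigma/\sigma')$ and $b=\log(Q/Q')$. Taking logarithms in this inequality, and using the elasticity bound on $\Gamma$, we obtain
\[
a\le\kappa b+\frac{\xi\delta}{\sigma Q}+o(\delta),\qquad b\le\eps a+\ell\delta.
\]
Substituting each inequality into the other and adding the results,
\[
(1-\eps\kappa)(a+b)\le\Big[(1+\kappa)\ell+\frac{(1+\eps)\xi}{\sigma Q}\Big]\delta+o(\delta).
\]
Since $z=\omega\sigma Q$ and $\omega'\ge\omega$, we have $z-z'\le z[1-\exp(-a-b)]\le z(a+b)$. Together with $z\le1-\pi$ and $z\le\sigma Q$, this proves \eqref{eq:dini}.

\emph{Part (i).} Let $G^e(K)=(1-\lambda)K+h^e(K)$. By \eqref{eq:gradual} and \eqref{eq:dini}, the lower right Dini derivative of this continuous function is nonnegative. Hence $G^e$ is nondecreasing on $I$. It maps $I$ into itself because $h^e\le\Delta(1-\pi)$. Iterates of a continuous nondecreasing self-map of a compact interval are monotone, never pass a fixed point, and converge to a fixed point.

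\emph{Part (ii).} Suppose $W^{\AI}>W^{\HO}$ at $K^{\HO}$. If $\hat J^{\AI}\ge1$ there, Lemma~\ref{lem:compare}(b) gives $\hat J^{\HO}>1$, contradicting stationarity. So $h^{\AI}(K^{\HO})<\lambda K^{\HO}$, and (i) identifies the limit. A positive limit is viable. Conversely, monotonicity of $G^{\AI}$ keeps the path weakly above any viable stock below $K^{\HO}$.

\emph{Part (iii).} Let $K_{\mathrm{init}}$ be the initial stock and $L$ the AI limit, which we may take to be positive. Suppose $\Rel=\emptyset$. By Lemma~\ref{lem:compare}(b), $G^{\AI}(K)\ge K$ implies $G^{\HO}(K)\ge K$ at every $K>0$, and likewise for strict inequalities.

If $L\le K_{\mathrm{init}}$, then $G^{\HO}(L)\ge L$ keeps the human-only path weakly above $L$. If $L>K_{\mathrm{init}}$, AI drift is strictly positive on $[K_{\mathrm{init}},L)$. So is human-only drift, and the human-only limit is at least $L$.

If $x\le y$ on $I$, apply Lemmas~\ref{lem:relief}(a) and~\ref{lem:compare}(a) with $z=h^{\AI}(K)/\Delta$ wherever this is positive. They give $G^{\AI}\le G^{\HO}$. The ordering at every date follows by induction, since $G^{\HO}$ is nondecreasing. \qed

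\medskip
\emph{Sufficiency of \eqref{eq:xi}.} Fix $Q$ and $c=c(\omega,K)$, and let $N=N^e(Q,c,K)$. If $N\le\xi\delta$, then $Y\le\xi\delta$, so supply cannot fall by more than $\xi\delta$. Otherwise let $\nu=M(N,Q)/N$. By \eqref{eq:xi}, the function $t\mapsto\nu\Pi(N-\xi t,c)-w(N-\xi t,K+t)$ is nondecreasing on $[0,\delta]$. The pool at $K+\delta$ is therefore at least $N-\xi\delta$, and supply is at least
\[
\nu\int_0^{N-\xi\delta}F(c\mid n)\,dn\ge Y-\xi\delta.
\]
Raising the cutoff to $c(\omega,K+\delta)$ can only add to supply.

\subsection{Proof of Corollary~\ref{cor:policy}}

A higher reward raises $J$ pointwise by Lemma~\ref{lem:supply}(a). It therefore weakly raises $\sigma^*$ and creation. Answered $H$-queries never exceed $A_H^{\AI}\Gamma(V_H)$, which gives the second claim.

As $\zeta\to\infty$, the cutoff tends to infinity uniformly in $\omega$. Eventually $\Pi(0,c)>w^{\AI}(1,K)$, so under short-side matching $N^{\AI}\ge Q$ and $J\ge F(c\mid0)/\sigma$. Hence $\sigma^*\to1$, and answered $H$-queries tend to $A_H^{\AI}\Gamma(V_H)$. \qed

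\section{Parametric Example}
\label{app:example}

In our notation, the specification in Appendix~D of \citet{sun} has short-side matching, $\pi=\beta=0.5$, $\lambda=0.1$, $\Delta=1$, $u=0.8$, $V_H=1.5$, $V_L=0.5$, and
\begin{gather*}
F(c\mid n)=1-\exp(-(9+n)c),\qquad \Gamma(d)=1-\exp(-4d),\qquad C(K)=\frac{2}{(1+K)^2},\\
w^{\HO}=(0.45+0.09n)v(K),\qquad w^{\AI}=(0.6+0.1n)v(K),\qquad v(K)=0.15+\frac{3K}{100+K}.
\end{gather*}
With $E=\exp(-K/2)$, the unsolved masses are
\[
A_H^{\HO}=\frac{16+3E}{40},\quad A_L^{\HO}=\frac{6+3E}{20},\quad A_H^{\AI}=\frac{11+7E}{40},\quad A_L^{\AI}=\frac{1+6E}{20}.
\]

\emph{Single crossing and feedback.} At every cutoff, $\partial_n\Pi\le1/81<0.0135\le\partial_nw^e$. Concavity of $\Gamma$ allows $\eps=1$. The elasticity of $F$ in $n$ is at most $n/(9+n)$, which allows $\kappa=0.1$. Finally, $\chi(\sigma)=1+\exp(-2\sigma)+\exp(-4\sigma)$ is decreasing. Assumption~\ref{ass:mix} holds.

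\emph{Gradual effects.} Here $I=[0,5]$. Both ratios $A_H^e/A_L^e$ increase with $K$, and we may take $\ell=3/7$. Also $v'/v\le0.2$. On $[0,1.4]$, wherever $c>0$,
\[
\frac{d}{dK}\log\Pi(n,c(\omega,K))\ge\frac{|C'(K)|}{c}\ge\frac{4}{2.4^3\times1.3}>0.2.
\]
So $\Pi/w^e$ is nondecreasing in $K$ on this interval, and so is supply.

On $[1.4,5]$ we have $\Pi\ge c-1/9>0.34$ and $w^e<0.21$. Hence $N^e\ge Q$ and $Y^e=Q\bar s(c,N^e)$. Raising the stock by $\delta$ multiplies $w^e$ by at most $1/t$, where $t=\exp(-0.2\delta)$. A pool of size $tN^e$ is either no larger than $Q$ or has its matching rate multiplied by $1/t$. In both cases the new pool is at least $tN^e$, using \eqref{eq:sc2} in the second. Supply thus falls by at most $1-t^\kappa\le0.02\delta$.

We may take $\xi=0.02$. The left side of \eqref{eq:gradual} is then below $0.28$ and the right side is $0.81$. Assumption~\ref{ass:gradual} holds.

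\emph{Long-run outcome.} For $K\in[3,5]$ we have $c\ge0.675$ and $N^e\ge Q$. Equilibrium resolution therefore exceeds $0.99$, and $h^e>0.98A_H^e$. Since $A_H^{\AI}(3)>0.31$, $A_H^{\AI}(3.2)<0.32$, and $A_H^{\HO}(4)>0.41$,
\[
3<K_H^{\AI}\le\bar K^{\AI}<3.2<4<K_H^{\HO}.
\]
By Proposition~\ref{prop:paths}, introducing AI at $K_H^{\HO}$ produces a monotone decline to $K_H^{\AI}$.

\emph{The relief set.} The difference $x^2-y$ has the sign of $470-345E+171E^2+93E^3$, which is positive on $[0,1]$. Lemma~\ref{lem:relief}(b) gives $\Rel=(0,\bar K^{\AI}]$. The two movements in Sun's example thus have different sources. The fall in the upper steady state is forced, because $K_H^{\HO}$ exceeds the AI ceiling. The rise in the lower one depends on the contributor side. By Corollary~\ref{cor:exact}(ii), another contributor side yields the same extreme human-only steady states and a smaller $K_U^{\AI}<K_U^{\HO}$.

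\section{Longer Query Lifetimes}

In the stationary formulation of \citet[Appendix~E]{sun}, a query lives for $T\ge1$ periods and is resolved with hazard $\rho$ in each. Then $\sigma=1-(1-\rho)^T$. Matching and participation depend on the stock of open queries $X=\sigma Q/\rho$, whose $H$-share is again $\omega$. Active stationary equilibria solve $J=1$, where now
\[
J=\frac{Y^e(X,c,K)}{\sigma Q}=\frac{Y^e(X,c,K)}{\rho X}.
\]
This ratio is continuous and is at most one at $\sigma=1$. Workloads and the relief set do not depend on $T$.

\begin{corollary}[Steady states under general $T$]
Proposition~\ref{prop:crowdout}(ii) and Corollary~\ref{cor:exact} hold for every finite $T$.
\end{corollary}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:compare}(b) with $X$ in place of $Q$. The case $X_0\ge X_1$ is unchanged. If $X_0<X_1$, then $x<1$ as before. Since $\sigma/\rho=\sum_{j=0}^{T-1}(1-\rho)^j$ is nonincreasing in $\rho$,
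\[
\frac{X_0}{X_1}\ge\frac{Q_0}{Q_1}>\Big(\frac{\sigma_0}{\sigma_1}\Big)^\eps\ge\Big(\frac{\rho_0}{\rho_1}\Big)^\eps,
\qquad\text{so}\qquad
\frac{\hat J^{\HO}}{\hat J^{\AI}}\ge\Big(\frac{X_0}{X_1}\Big)^\kappa\frac{\rho_1}{\rho_0}>1.
\]
The proof of Proposition~\ref{prop:crowdout}(ii) now applies.

For the contributor side built in Proposition~\ref{prop:reversal}, supply is $\min\{\widehat N,X\}F(c)$. At break-even, $X\ge Q>W^e$ below the ceiling, so the sign of $\hat J^e(K)-1$ is the same as for $T=1$. The steady states are unchanged, and the proof of Corollary~\ref{cor:exact} applies.
\end{proof}

\end{document}
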